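# A Rellich Theorem for the Singular Values of Matrix Itô Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jacobian and Hessian of a singular value give a stochastic differential equation for it only while it stays simple and non-zero. We remove this restriction. For every real rectangular matrix Itô process in the filtration of its driving noise, the singular values can be given labels and signs so that they are Itô processes for all time. They satisfy the second-order perturbation formula with its singular terms deleted, and no local time appears. The coefficients need not be non-degenerate, continuous or Markovian. This is a stochastic counterpart of Rellich's theorem on differentiable eigenvalue branches.

The filtration matters. The statement fails for a $1\times2$ matrix in a non-Brownian filtration, and it is restored in every filtration by adding independent randomness. We also decompose the ordered singular values of an arbitrary matrix semimartingale, jumps included.

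## 1 Introduction

Operator norms, condition numbers and entanglement entropies are all functions of singular values. To follow them under noise, one needs a stochastic calculus for the singular values of an Itô process

$$dA_t=G_t\,dt+\sum_{l=1}^d D^l_t\,dW^l_t,\qquad A_t\in\mathbb R^{m\times n},\quad m\le n. \tag{1}$$

Here $W$ is a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The coefficients are predictable, and $|G|+\sum_l|D^l|^2$ is almost surely locally integrable in time.

With (1) in view, Luo, O'Riordan and McDermott (2025) computed the Hessian of a singular value, assuming that the non-zero singular values are simple. The dynamics need not respect this assumption. Orthogonal initialization violates it at time zero, and noise of low rank can produce uncountably many collisions. For example, $A=\operatorname{diag}(1+W,1-W)$ has largest singular value $1+|W|$, which contains a local time that no Hessian detects.

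In this example the remedy is to follow the branches $1\pm W$. In general there are no smooth branches to follow: the singular value $\sqrt{x^2+y^2}$ of the matrix $(x\;\,y)$ has no differentiable signed version near the origin. Nevertheless, Rellich showed that the eigenvalues along any $C^1$ path of symmetric matrices can be labelled so that they are $C^1$. We ask whether the same is true along Itô paths.

Let $\sigma_1\ge\dots\ge\sigma_m\ge0$ be the singular values of a matrix $A$. Let $u_1,\dots,u_m$ and $v_1,\dots,v_n$ be the vectors of a full singular value decomposition (SVD), and write $H_{ij}=u_i^\top Hv_j$. For $\sigma_i>0$ put

$$q_i[H]=\sum_{\substack{j\le m\\ \sigma_j\ne\sigma_i}}\frac{(H_{ij}+H_{ji})^2}{4(\sigma_i-\sigma_j)}+\sum_{j\le m}\frac{(H_{ij}-H_{ji})^2}{4(\sigma_i+\sigma_j)}+\sum_{j>m}\frac{H_{ij}^2}{2\sigma_i}. \tag{2}$$

At a simple singular value this is half the Hessian. Let $J_i[H]$ and $Q_i[H]$ be the averages of $H_{jj}$ and $q_j[H]$ over all $j$ with $\sigma_j=\sigma_i$. If $\sigma_i=0$, put $q_i=J_i=Q_i=0$. We take $\operatorname{sgn}0=0$.

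Call the filtration *Brownian* if it is the usual augmentation of $\mathcal F_0\vee\sigma(W_s:s\le t)$. The initial field $\mathcal F_0$ is arbitrary, so this covers strong solutions with random initial data.

**Theorem 1.1 (Stochastic Rellich Theorem).** *Let $A$ be an Itô process (1) in a Brownian filtration. There are real Itô processes $s_1,\dots,s_m$ in the same filtration such that, almost surely and for all $t$, the numbers $|s_1(t)|,\dots,|s_m(t)|$ are the singular values of $A_t$ with multiplicity. They satisfy*

$$ds_a=\operatorname{sgn}(s_a)\Big(u_i^\top\,dA\,v_i+\sum_{l=1}^d q_i[D^l]\,dt\Big) \tag{3}$$

*for every predictable choice of an SVD of $A_t$ and of an index $i$ with $\sigma_i(A_t)=|s_a(t)|$.*

**Theorem 1.2 (Role of the Filtration).**

*(a) Let $A$ be a continuous matrix semimartingale in any filtration. On an extension that preserves martingales, there are continuous semimartingales $s_1,\dots,s_m$ whose absolute values are the singular values of $A$ and which satisfy, with $i$ as above,*

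$$ds_a=\operatorname{sgn}(s_a)\big(J_i[dA]+Q_i[dA]\big). \tag{4}$$

*(b) The extension cannot be omitted. There is a $1\times2$ Itô process $A$ in a non-Brownian filtration such that no Itô process $s$ in that filtration has $|s|=\sigma_1(A)$.*

A quadratic form evaluated at $dA$ means its contraction with the quadratic covariation of the continuous martingale part of $A$.

### 1.1 Perturbation Theory and Collisions

Four lines of work lead to this problem.

**Deterministic perturbation theory** provides $C^1$ eigenvalue branches along $C^1$ paths (Rellich, 1969; Kato, 1995, Theorem II.6.8). It also provides an analytic SVD with signed singular values along analytic paths (Bunse-Gerstner et al., 1991).

**Eigenvalue diffusions** go back to Dyson (1962) and Bru (1991). Their equations are derived up to the first collision, and collisions are then excluded using the structure of the model (Graczyk and Małecki, 2013). Pérez-Abreu and Rocha-Arteaga (2015) treat Hermitian Lévy processes with simple spectrum, and Małecki (2026) studies boundary terms for singular diffusions in Weyl chambers. For a square Brownian matrix, the determinant supplies a sign for the smallest singular value; see, for example, arXiv:2612.44485, Appendix C.

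**Ranking and unfolding of semimartingales** concern the commutative case. Banner and Ghomrasni (2008) decompose ranked continuous semimartingales. Prokaj (2009) and Ichiba et al. (2018) unfold a reflected scalar process by randomizing its excursions. We use their randomization in Theorem 1.2(a).

**The theory of Brownian filtrations** explains why Theorem 1.1 needs no randomization. Tsirelson (1997) proved that a martingale in a Brownian filtration cannot branch into three rays. Barlow et al. (1998) showed that at most one bit is revealed at the start of an excursion, and Warren (1999) found a related obstruction to sticky behaviour. Section 5 adapts Tsirelson's coupling to Itô processes that have drift and are not confined to rays.

To our knowledge, no earlier result gives Itô branches through arbitrary collisions and changes of rank.

### 1.2 Schematic Overview

We attach to each cluster of singular values a matrix process that vanishes when the cluster collapses (Section 2). The ordered singular values acquire extra terms only at such times (Section 3).

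Every excursion that contributes to these terms has an initial direction (Section 4). In a Brownian filtration, that direction takes two opposite values with equal weights (Section 5).

We therefore distribute labels within a splitting cluster by a rule that is odd in the direction, so that the extra terms cancel. Splittings accumulate, so the rule cannot be applied recursively. We solve it by taking a greatest solution, one label at a time (Section 6).

### 1.3 Contributions

1. **Itô Branches of Singular Values.** The second-order formula holds globally for every process (1) in a Brownian filtration (Theorem 1.1). Theorem 1.2 shows what survives in other filtrations.
2. **Two Opposite Directions.** We determine how a vector Itô process in a Brownian filtration leaves a point (Theorem 5.1).
3. **Ordered Singular Values.** We give an Itô–Tanaka formula for all matrix semimartingales, including those with Lévy drivers (Theorem 3.1).

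## 2 Conventions and Spectral Clusters

### 2.1 Semimartingale Conventions

All norms are Euclidean. We write $dY\le dY'$ if $\int d(Y'-Y)$ is non-decreasing. We use three standard facts (Meyer, 1976; Revuz and Yor, 1999, Chapter VI).

- **(F1)** A convex function of a vector semimartingale is a semimartingale. If $Y\ge0$ is a semimartingale, then $1_{\{Y_-=0\}}dY\ge0$.
- **(F2)** If $Y$ is a continuous real semimartingale, then $1_{\{Y=0\}}d\langle Y\rangle=0$ and $1_{\{Y\neq0\}}d|Y|=\operatorname{sgn}(Y)\,dY$.
- **(F3)** If also $h$ is bounded and predictable, and $g_t=\sup\{s<t:Y_s=0\}$ with $\sup\emptyset=0$, then $d(h_{g_t}Y_t)=h_{g_t}dY_t$. This is the balayage formula.

For continuous semimartingales, (F1) gives a *comparison principle*: if $Y\le Y'$ and $\Gamma\subset\{Y=Y'\}$ is predictable, then $1_\Gamma dY\le1_\Gamma dY'$.

**Lemma 2.1 (Local Itô Formula).** *Let $X$ be a vector semimartingale. Let $F$ be convex, Lipschitz, and $C^2$ on an open set $O$. Then, with derivatives evaluated at $X_-$,*

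$$1_O(X_-)\,dF(X)=1_O(X_-)\Big(DF[dX]+\tfrac12D^2F[dX]+\big(\Delta F(X)-DF[\Delta X]\big)\Big).$$

*The last two terms are non-negative, and their integral and sum are finite on bounded time intervals.*

*Proof.* Let $K\subset O$ be compact, and let $\tilde F\in C^2$ agree with $F$ on a neighbourhood $U$ of $K$. Choose an open $U'$ with $K\subset U'\Subset U$.

The successive entrance times $\alpha_j$ into $U'$ and exit times $\tau_j$ from $U$ give locally finitely many intervals $(\alpha_j,\tau_j]$, which cover $\{t>0:X_{t-}\in K\}$. The process $Y=F(X)-\tilde F(X)$ vanishes on each $[\alpha_j,\tau_j)$. Thus $1_K(X_-)dY$ consists only of its jumps, and Itô's formula for $\tilde F$ gives the identity with $K$ in place of $O$.

Let $K\uparrow O$. The left side and the first term converge by dominated convergence. The other two terms are non-negative by convexity, so they increase to finite limits. ∎

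### 2.2 Clusters in the Jordan–Wielandt Embedding

Put $\sigma_0=\infty$, $\sigma_{m+1}=0$ and

$$T(A)=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}.$$

This matrix has eigenvectors $(u_j,\pm v_j)/\sqrt2$ with eigenvalues $\pm\sigma_j$ for $j\le m$, and null vectors $(0,v_j)$ for $j>m$.

A *type* $\kappa$ consists of a non-empty interval $I=\{p+1,\dots,p+r\}\subset\{1,\dots,m\}$ and one of two designations.

- **Positive type.** Let $O_\kappa=\{\sigma_p>\sigma_{p+1},\ \sigma_{p+r}>\sigma_{p+r+1}\}$ and $c_\kappa=\frac1r\sum_{i\in I}\sigma_i$. Let $P_\kappa$ be the spectral projection of $T$ for the eigenvalues $\sigma_i$, $i\in I$.
- **Null type**, allowed only if $p+r=m$. Let $O_\kappa=\{\sigma_p>\sigma_{p+1}\}$ and $c_\kappa=0$. Let $P_\kappa$ be the spectral projection of $T$ for the interval $[-\sigma_{p+1},\sigma_{p+1}]$.

On the open set $O_\kappa$, the maps $P_\kappa$, $c_\kappa$ and

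$$B_\kappa=(T-c_\kappa)P_\kappa$$

are analytic. Let $M_\kappa=\{A\in O_\kappa:B_\kappa(A)=0\}$. Thus $A\in M_\kappa$ means that $I$ indexes a maximal group of equal singular values, positive or zero according to the type. For each $A$ and $i$, exactly one type has $i\in I$ and $A\in M_\kappa$.

**Lemma 2.2 (Cluster Expansion).** *Let $\kappa$ be positive, $A\in M_\kappa$, $i\in I$ and $w_i=(u_i,v_i)/\sqrt2$. Then*

$$c_\kappa(A+H)=\sigma_i+J_i[H]+Q_i[H]+O(|H|^3),$$

$$w_i^\top B_\kappa(A+H)w_i=(H_{ii}-J_i[H])+(q_i[H]-Q_i[H])+O(|H|^3). \tag{5}$$

*In particular, $J_i$ and $Q_i$ are Borel functions of $A$ that do not depend on the SVD.*

*Proof.* Write $P=P_\kappa(A)$, $\tilde P=P_\kappa(A+H)$, $\tilde B=B_\kappa(A+H)$ and $\hat H=T(H)$. Let $S$ be the inverse of $\sigma_i-T(A)$ on $\ker P$, extended by zero. The resolvent expansion gives

$$\tilde P=P+S\hat HP+P\hat HS+O(|H|^2).$$

Since $w_i^\top(T(A+H)-\sigma_i)=w_i^\top\hat H$ and $Sw_i=0$,

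$$w_i^\top\tilde Bw_i=w_i^\top\hat Hw_i+w_i^\top\hat HS\hat Hw_i-(c_\kappa(A+H)-\sigma_i)+O(|H|^3).$$

In the eigenbasis of $T(A)$, the first two terms are $H_{ii}$ and $q_i[H]$.

Moreover, $\operatorname{tr}\tilde B=0$. We also have $(1-P)\tilde B(1-P)=O(|H|^3)$, because $\tilde B=\tilde P\tilde B\tilde P$ and both $\tilde B$ and $(1-P)\tilde P$ are $O(|H|)$. Averaging over $i\in I$ therefore gives the first expansion, and (5) follows. ∎

## 3 Ordered Singular Values

**Theorem 3.1 (Itô–Tanaka Formula).** *For every $\mathbb R^{m\times n}$-valued semimartingale $A$,*

$$d\sigma_i(A)=J_i[dA]+Q_i[dA]+\big(\Delta\sigma_i(A)-J_i[\Delta A]\big)+dK^i-dK^{i-1},$$

*with $J_i,Q_i$ evaluated at $A_-$. The second and third terms converge absolutely. Here $K^0=0$, and each $K^i$ is continuous, non-decreasing and carried by $\{\sigma_i(A)=\sigma_{i+1}(A)\}$.*

*Proof.* **Integrating the Hessian.** The Ky Fan norm $\Phi_l=\sigma_1+\dots+\sigma_l$ is convex and Lipschitz, and it is analytic on $\{\sigma_l>\sigma_{l+1}\}$. By Lemma 2.2, on that set $\frac12D^2\Phi_l=\sum_{i\le l}q_i$. The terms of the first sum in (2) with $i,j\le l$ cancel in pairs. All remaining terms are non-negative.

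Up to sign, each term of $q_i$ is one of these remaining terms for some $l$. Hence

$$|Q_i[H]|\le\sum_{l=1}^m1_{\{\sigma_l>\sigma_{l+1}\}}\tfrac12D^2\Phi_l[H],$$

and $Q_i[dA]$ is absolutely integrable by Lemma 2.1.

**Cluster Means.** Let $\Gamma_\kappa=\{t:A_{t-}\in M_\kappa\}$. For positive $\kappa$ we have $c_\kappa=(\Phi_{p+r}-\Phi_p)/r$. Lemmas 2.1 and 2.2 give, for $i\in I$,

$$1_{\Gamma_\kappa}dc_\kappa(A)=1_{\Gamma_\kappa}\Big(J_i[dA]+Q_i[dA]+\big(\Delta c_\kappa(A)-J_i[\Delta A]\big)\Big), \tag{6}$$

with an absolutely convergent jump sum. For null types both sides vanish.

**Deviations from the Mean.** Put $\psi^\kappa_i=\sum_{j=p+1}^i(\sigma_j-c_\kappa)$. This is a non-negative difference of convex functions, and it vanishes on $M_\kappa$. By (F1), $\int1_{\Gamma_\kappa}d\psi_i^\kappa(A)$ is non-decreasing. Let $K^i$ be the sum of its continuous parts over all types with $i\in I$.

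For positive types, $\psi^\kappa_{p+r}=0$. So $K^i$ has the stated support, and $K^p$ does not charge $\Gamma_\kappa$. Now use (6) and $\sigma_i=c_\kappa+\psi_i^\kappa-\psi_{i-1}^\kappa$ on each $\Gamma_\kappa$, and sum over $\kappa$. ∎

From now on, all semimartingales are continuous.

## 4 Initial Directions of Excursions

This section applies to any filtration. An *excursion* of a continuous process $Y$ is a connected component of $\{t:Y_t\ne0\}$. A *departure* is a time $g$ such that $Y_g=0$ and $Y\ne0$ on some interval $(g,g+\delta)$.

**Lemma 4.1 (Sets Without Departures).** *Let $Y$ be a real semimartingale. If a predictable set $\Gamma\subset\{Y=0\}$ almost surely contains no departure of $Y$, then $1_\Gamma dY=0$.*

*Proof.* Take $h=1_\Gamma$ in (F3). The process $h_{g_t}Y_t$ vanishes, so $h_{g_t}dY_t=0$. All but countably many $t\in\Gamma$ satisfy $g_t=t$. Hence $1_\Gamma dY=1_\Gamma h_g\,dY=0$. ∎

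Let $R\ge0$ be a semimartingale, and put $L=\int1_{\{R=0\}}dR$. A *mark* of $R$ is a bounded adapted process that vanishes on $\{R=0\}$ and is constant on each excursion. For $\delta>0$, put $\tau_0=0$ and

$$\alpha_j=\inf\{t\ge\tau_{j-1}:R_t\ge\delta\},\qquad \tau_j=\inf\{t>\alpha_j:R_t=0\}.$$

The next lemma is a form of progressive balayage (El Karoui, 1979). We include the proof.

**Lemma 4.2 (Marked Excursions).** *If $k$ is a mark, then $kR$ is a semimartingale and $d(kR)=k\,dR+dL^k$, where*

$$L^k_t=\lim_{\delta\downarrow0}\ \delta\sum_{0<\alpha_j\le t}k_{\alpha_j}\quad\text{in probability}. \tag{7}$$

*The map $k\mapsto dL^k$ is linear and positive, and $|dL^k|\le\|k\|_\infty dL$. Bounded pointwise convergence of marks implies convergence of $L^k_t$ in probability.*

*Proof.* The process $kR$ is continuous and adapted, so $k$ is predictable. Define $L^k=kR-k_0R_0-\int k\,dR$. Since $k$ is constant on $[\alpha_j,\tau_j)$,

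$$\int_0^tk\sum_j1_{(\alpha_j,\tau_j]}\,dR=k_tR_t-k_0R_0-\delta\sum_{0<\alpha_j\le t}k_{\alpha_j}+O(\delta).$$

The integrand tends boundedly to $k$, which proves (7). Thus $L^k$ is non-decreasing when $k\ge0$. The bound follows because the mark $1_{\{R>0\}}$ gives $L$. The last assertion is dominated convergence in the definition of $L^k$. ∎

If $Y$ is a semimartingale with $|Y|\le CR$, then $kY$ is also a semimartingale, by Lemma 4.2 applied to $Y^+$ and $Y^-$.

Now let $R=|X|$ for a vector semimartingale $X$. A departure $g$ of $X$ is *regular* if $X_t/R_t$ has a limit as $t\downarrow g$. Let $\Theta$ equal this limit throughout the excursion that starts at $g$, and let $\Theta=0$ at all times outside such excursions. For a bounded Borel function $\varphi$ on the unit sphere, extended by $\varphi(0)=0$, the process $\varphi(\Theta)$ is a mark.

**Lemma 4.3 (Direction Kernel).**

*(a) The mark $k^\circ=1_{\{R>0,\ \Theta=0\}}$ has $L^{k^\circ}=0$.*

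*(b) There is a predictable probability kernel $\nu_t$ on the unit sphere such that $dL^{\varphi(\Theta)}=\nu_t(\varphi)\,dL$ for every bounded Borel $\varphi$.*

*(c) Let $\Gamma\subset\{R=0\}$ be predictable, $k$ a mark and $Y$ a semimartingale. Suppose that $|Y|\le R$ near every time in $\Gamma$. Suppose also that $Y_t/R_t-k_t\to0$ as $t\downarrow g$, for every regular departure $g\in\Gamma$. Then $1_\Gamma dY=1_\Gamma dL^k$.*

*Proof.* **Oscillating Excursions.** Fix a coordinate vector $e$ and rationals $z<z'$. Let $k$ indicate the excursions that start at a departure $g$ with

$$\liminf_{t\downarrow g}\frac{e\cdot X_t}{R_t}<z<z'<\limsup_{t\downarrow g}\frac{e\cdot X_t}{R_t}.$$

The semimartingale $k(e\cdot X-zR)$ has no departure in $\{R=0\}$. Indeed, its zeros accumulate at the start of each indicated excursion, by the intermediate value theorem. It vanishes on the other excursions. Any remaining zero of $R$ is a limit from the right of zeros of $R$.

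The same holds with $z'$. Applying Lemma 4.1 to both processes and subtracting gives $(z'-z)L^k=0$.

Countably many such marks cover all irregular departures. An initial excursion with $R_0>0$ contributes nothing to (7). This proves (a).

**Constructing the Kernel.** For each Borel subset $E$ of the sphere, $L^{1_E(\Theta)}$ has a predictable density with respect to $L$, with values in $[0,1]$. By Lemma 4.2, these densities are countably additive in $E$ up to $\mathbb P\otimes dL$-null sets. By (a), the whole sphere has density one. The usual construction of regular conditional distributions on a compact metric space gives (b).

**Comparing Slopes.** By Lemma 4.1, replacing $Y$ with $(Y\wedge R)\vee(-R)$ does not change $1_\Gamma dY$. So assume $|Y|\le R$ everywhere, and write

$$Y-kR=Z+Z^\circ,\qquad Z^\circ=k^\circ(Y-kR).$$

Since $|Z^\circ|\le Ck^\circ R$, comparison and (a) give $1_\Gamma dZ^\circ=0$.

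For $\eta>0$, the process $(|Z|-\eta R)^+$ has no departure in $\Gamma$. Also $\pm Z\le\eta R+(|Z|-\eta R)^+$. Lemma 4.1 and comparison give $\pm1_\Gamma dZ\le\eta\,dL$. Letting $\eta\downarrow0$ proves (c). ∎

Applying (c) to the coordinates of $X$ gives

$$1_{\{X=0\}}dX=\Big(\int\theta\,\nu_t(d\theta)\Big)dL. \tag{8}$$

## 5 Two Opposite Directions in a Brownian Filtration

**Theorem 5.1 (Two Opposite Directions).** *Let $X$ be a vector Itô process in a Brownian filtration. Then $1_{\{X=0\}}dX=0$. For $\mathbb P\otimes dL$-almost every $(\omega,t)$, there is a unit vector $\theta$ with*

$$\nu_t=\tfrac12(\delta_\theta+\delta_{-\theta}).$$

*In particular, $L^{\varphi(\Theta)}=0$ for every bounded odd Borel function $\varphi$.*

*Proof.* Let $b$ be the drift coefficient of $X$. By Lemma 2.1, $R-R_0-L$ is an Itô process; let $\gamma$ be its drift coefficient. By restricting to an event in $\mathcal F_0$ and stopping, we may assume that $X$, its quadratic variation, $L$, $\int|b|\,dt$ and $\int|\gamma|\,dt$ are bounded on $[0,\infty)$.

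**Correlated Copy.** Take an independent Brownian motion $\tilde W$. For $0<\rho<1$, put

$$W'=\rho W+\sqrt{1-\rho^2}\,\tilde W.$$

Every $\mathcal F_\infty$-measurable variable $\Xi$ is a functional of the initial data $\mathcal F_0$ and of $W$. Let $\Xi'$ be the same functional of the same initial data and of $W'$. We use this notation for processes too. Both $W$ and $W'$ are Brownian motions in the joint filtration, so all semimartingale decompositions and their primed versions hold there.

If $\Xi\in L^1$, then $\mathbb E|\Xi-\Xi'|\to0$ as $\rho\uparrow1$. This is clear for bounded functionals that depend continuously on finitely many values of $W$. It follows in general because these are dense and priming is an $L^1$ isometry. The same holds for processes in $L^1(\mathbb P\otimes dt)$. Below, $o(1)$ refers to $\rho\uparrow1$.

**No Simultaneous Departure.** Fix $\rho$ and put $N=R+R'$. We claim that

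$$1_{\{N=0\}}\,d(R\wedge R')=0. \tag{9}$$

Lemma 2.1, applied to the Euclidean norm of $(R,R')$, shows that

$$\int_0^t1_{\{N>0\}}\frac{R'^2\,d\langle R\rangle-2RR'\,d\langle R,R'\rangle+R^2\,d\langle R'\rangle}{N^3}<\infty.$$

The martingale parts of $R$ and $R'$ are integrals against $W$ and $W'$. Hence the numerator is at least $(1-\rho)(R'^2d\langle R\rangle+R^2d\langle R'\rangle)$.

For $\eta\in(0,1)$, put

$$\chi=(R\wedge R'-\eta N)^+,\qquad dV=1_{\{\chi>0\}}\frac{d\langle R\rangle+d\langle R'\rangle}{N}.$$

On $\{\chi>0\}$ both $R$ and $R'$ exceed $\eta N$. So $V$ is finite.

Choose a smooth $f$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. With $f$ and its derivatives evaluated at $N/\delta$,

$$d(f\chi)=f\,d\chi+\delta^{-1}f'\chi\,dN+\delta^{-1}f'\,d\langle\chi,N\rangle+\tfrac12\delta^{-2}f''\chi\,d\langle N\rangle.$$

Integrate and let $\delta\downarrow0$, using $\chi\le N$. The left side is $O(\delta)$. By dominated convergence, the first term tends to $\int1_{\{N=0\}}d\chi$ and the second tends to zero. By (F2), the last two terms are carried by $\{\chi>0\}$. They are bounded by $C\int1_{\{0<N\le\delta\}}dV$, which tends to zero.

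Thus $1_{\{N=0\}}d\chi=0$. Since $0\le R\wedge R'\le\chi+\eta N$, comparison and $\eta\downarrow0$ give (9).

**Common Zeros.** We have $|X-X'|\ge R-R\wedge R'$, with equality on $\{N=0\}$. By (F1), comparison and (9),

$$1_{\{X=X'\}}d|X-X'|\ge1_{\{N=0\}}d|X-X'|\ge1_{\{R'=0\}}dL.$$

On $\{X\ne X'\}$, Lemma 2.1 bounds $d|X-X'|$ from below by the inner product of $d(X-X')$ with a predictable unit vector. Taking expectations gives

$$\mathbb E\int1_{\{R'=0\}}dL\le\mathbb E|X_\infty-X'_\infty|+\mathbb E\int|b-b'|\,dt=o(1). \tag{10}$$

**No Drift at Zero.** By (F2), $1_{\{R=0\}}dX=1_{\{R=0\}}b\,dt$. By (8), $1_{\{R=0\}}|b|\,dt\le dL$. So (10) implies

$$\mathbb E\int1_{\{R=0\}}1_{\{R'=0\}}|b|\,dt=o(1).$$

For each $t$, the indicator $1_{\{R'_t=0\}}$ tends to $1_{\{R_t=0\}}$ in probability. Therefore $\mathbb E\int1_{\{R=0\}}|b|\,dt=0$, which proves $1_{\{X=0\}}dX=0$.

**At Most Two Directions.** Let $E_1,E_2,E_3$ be disjoint Borel subsets of the sphere. Put

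$$p_i=\nu(E_i),\qquad p=\min_ip_i,\qquad \Lambda=\int p\,dL.$$

Apply (F3) to $1_{E_i}(\Theta)R$ with $h=p/p_i$, where $0/0=0$. This gives processes $R_i=k_iR$, where the $k_i$ are $[0,1]$-valued marks with disjoint supports and

$$dR_i=k_i\gamma\,dt+d\Lambda+d(\text{martingale}).$$

Where $R_i\ne R_i'$, let $\zeta_i=\operatorname{sgn}(R_i-R_i')$. Elsewhere, let $\zeta_i=1_{\{R=0<R'\}}-1_{\{R'=0<R\}}$. By (F2) and comparison,

$$d|R_i-R_i'|\ge\zeta_i\,d(R_i-R_i').$$

On $\{R=0<R'\}$ at most one $R_i'$ is positive, so $\sum_i\zeta_i\ge1$. Likewise $\sum_i\zeta_i\le-1$ on $\{R'=0<R\}$. The sum vanishes on $\{R=R'=0\}$. Hence

$$\sum_i\zeta_i(d\Lambda-d\Lambda')\ge1_{\{R'>0\}}d\Lambda.$$

Taking expectations,

$$\mathbb E\int1_{\{R'>0\}}d\Lambda\le\sum_i\Big(\mathbb E|R_i(\infty)-R_i'(\infty)|+\mathbb E\int|k_i\gamma-k_i'\gamma'|\,dt\Big)=o(1).$$

Together with (10), this gives $\mathbb E\Lambda_\infty=o(1)$. Since $\Lambda$ does not depend on $\rho$, it vanishes.

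**Identifying the Kernel.** Let the $E_i$ range over a countable base of the sphere. Then almost every $\nu_t$ is supported on at most two points. Its barycentre is zero, by (8) and the first assertion. The two points are therefore opposite and have equal weights. ∎

## 6 Adapted Labelling of Singular Values

Let $A$ be a continuous matrix semimartingale. The filtration is arbitrary until Section 6.3.

### 6.1 Splittings and Rules

For each type $\kappa$, choose a smooth function $\beta_\kappa\ge0$ that is positive exactly on $O_\kappa$ and such that $\beta_\kappa B_\kappa$ extends smoothly by zero. To construct it, sum a compactly supported partition of unity on $O_\kappa$ with sufficiently small positive weights. Put

$$X^\kappa=(\beta_\kappa B_\kappa)(A),\qquad\Gamma_\kappa=\{t:A_t\in M_\kappa\}\subset\{X^\kappa=0\}.$$

Then $X^\kappa$ is a semimartingale, and it is an Itô process if $A$ is.

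A *splitting* is a pair $(g,\kappa)$ such that $g\in\Gamma_\kappa$ is a regular departure of $X^\kappa$. Its *level* is $c_\kappa(A_g)$. If a path $x$ is at this level at time $g$, its *slope* is

$$\lim_{t\downarrow g}\frac{x(t)-c_\kappa(A_t)}{|B_\kappa(A_t)|},$$

when the limit exists.

At a splitting, $B_\kappa(A_t)/|B_\kappa(A_t)|$ tends to the initial direction $\theta$. So for $i\in I$ the path $\sigma_i(A)$ has a slope $e_i(\theta)$, described as follows.

- For positive $\kappa$, the matrix $\theta$ has trace zero and rank at most $r$. The $e_i(\theta)$ are its eigenvalues in decreasing order, after $m+n-r$ zeros are deleted. Thus
$$\sum_{i\in I}e_i(\theta)=0,\qquad e_{p+r+1-j}(-\theta)=-e_{p+j}(\theta). \tag{11}$$
- For null $\kappa$, the matrix $\theta$ has symmetric spectrum, and the $e_i(\theta)$ are its $r$ largest eigenvalues. Thus
$$e_i(-\theta)=e_i(\theta)\ge0. \tag{12}$$

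For unit matrices without these spectral properties, put $e_i=0$. Then (11) and (12) hold on the whole sphere.

A *rule* assigns a bijection $\pi:\{1,\dots,r\}\to I$ and a sign $\varepsilon$ to every excursion of every $X^\kappa$ that starts at a regular departure. We require the process equal to $(\pi,\varepsilon)$ on each such excursion to be adapted. A rule defines marks of $|X^\kappa|$ by

$$k^{\kappa,j}=\begin{cases}e_{\pi(j)}(\Theta),&\kappa\text{ positive},\\ \varepsilon\,e_{\pi(j)}(\Theta),&\kappa\text{ null},\end{cases}$$

with value zero outside these excursions. The rule is *balanced* if $L^{k^{\kappa,j}}=0$ for all $\kappa$ and $j$.

### 6.2 Solving a Rule

**Lemma 6.1 (Adapted Selection).** *For every rule there are continuous adapted processes $x_1,\dots,x_m$ that list the singular values of $A$ and have the following property. At each splitting, if $a_1<\dots<a_r$ are the labels at its level, then $x_{a_j}$ has slope $e_{\pi(j)}(\theta)$.*

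*Proof.* Suppose that $x_1,\dots,x_{a-1}$ have been constructed. Thus they are continuous and adapted, they form a sub-multiset of the singular values, and they have the required slopes. This makes sense because the slope required of a label depends only on the smaller labels.

Let $y_1\ge\dots\ge y_{m-a+1}$ be the remaining singular values. They are the ordered roots of the polynomial

$$\prod_i(z-\sigma_i)\Big/\prod_{a'<a}(z-x_{a'}),$$

so they are continuous and adapted.

**Available Slopes.** Fix a sample path and a splitting, and suppose that $j-1$ earlier labels are at its level. If $j>r$, no $y_l$ is at that level.

Otherwise, use the same continuity of roots for the normalized values in the cluster. It shows that the $y_l$ at that level have slopes, and that these form the multiset $e_{\pi(j)}(\theta),\dots,e_{\pi(r)}(\theta)$. Call $y_l$ *good* if it is at that level and has slope $e_{\pi(j)}(\theta)$. At least one $y_l$ is good.

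**Closed Constraints.** A *selection* is a continuous path $x$ with $x(t)\in\{y_l(t)\}_l$ for all $t$. By connectedness, its oscillation on an interval is at most the sum of the oscillations of the $y_l$. So the selections form a compact set for locally uniform convergence.

A selection *obeys* a splitting at time $g$ if it is not at that level, or if it has slope $e_{\pi(j)}(\theta)$. This is a closed condition. Indeed, on some interval $(g,g+\delta]$ the good paths never meet the other $y_l$. A selection therefore takes good values either throughout this interval or nowhere on it. Hence obedience depends only on $x(g)$ and $x(g+\delta)$, and each of these has finitely many possible values.

**Extension.** Let $x$ be a selection on $[0,t]$ that obeys all splittings at times $g<t$. Consider finitely many splittings at times $g\ge t$. Continue $x$ along one of the $y_l$, and switch to a good path whenever it is at the level of one of these splittings. Simultaneous splittings have different levels, so they do not conflict.

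By compactness, $x$ has an extension that obeys every splitting. Taking $t=0$ shows that fully obedient selections exist.

**Greatest Selection.** The maximum of two obedient selections is obedient. If they differ at a splitting time, the larger stays larger nearby. If both are at its level, they have the same slope. By compactness there is a greatest obedient selection, and we call it $x_a$.

**Adaptedness.** By the extension property, $x_a(t)\ge z$ if and only if some selection $x$ on $[0,t]$ obeys the splittings before $t$ and has $x(t)\ge z$.

Each such splitting time is the last zero of some $X^\kappa$ before a rational time less than $t$. So the set of pairs $(\omega,x)$ in question is measurable for $\mathcal F_t\otimes\mathcal B(C[0,t])$. Since $\mathcal F_t$ is complete, the measurable projection theorem gives $\{x_a(t)\ge z\}\in\mathcal F_t$. This completes the induction. ∎

**Lemma 6.2 (Cancellation).** *If a balanced rule exists, then there are semimartingales $s_1,\dots,s_m$ whose absolute values list the singular values of $A$ and which satisfy (4).*

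*Proof.* **Semimartingale Property.** Take the $x_a$ from Lemma 6.1. Then

$$x_a=\sum_{i=1}^m1_{\{x_a\ge\sigma_i>\sigma_{i+1}\}}(\sigma_i-\sigma_{i+1}).$$

A continuous selection cannot cross an open gap, so each indicator is a mark of the corresponding gap. By Lemma 4.2, $x_a$ is a semimartingale.

**Choosing Signs.** Each departure $g$ of $x_a$ lies in $\Gamma_\kappa$ for a unique null type $\kappa$. If $(g,\kappa)$ is a splitting, give this excursion of $x_a$ the sign $\varepsilon$ of the splitting. Give all other excursions the sign $+1$. This defines a mark $\varepsilon_a$ of $x_a$. The process $s_a=\varepsilon_ax_a$ is a semimartingale, and

$$1_{\{x_a>0\}}ds_a=\operatorname{sgn}(s_a)\,dx_a. \tag{13}$$

Suppose that $x_a$ has slope $e$ at a null splitting. If $e>0$, the splitting time is a departure of $x_a$, so $s_a$ has slope $\varepsilon e$. If $e=0$, the same conclusion is immediate.

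**Removing the Collision Terms.** Fix $\kappa$, $a$ and $j$. Let $\Gamma\subset\Gamma_\kappa$ be the predictable set on which $a$ is the $j$-th smallest label at level $c_\kappa(A)$. Put

$$Z=\begin{cases}x_a-c_\kappa(A),&\kappa\text{ positive},\\ s_a,&\kappa\text{ null},\end{cases}\qquad Y=\beta_\kappa(A)Z.$$

Near any time in $\Gamma$, the path $x_a$ takes values in $\{\sigma_i:i\in I\}$, so $|Y|\le|X^\kappa|$ there. At each regular departure in $\Gamma$, the ratio $Y/|X^\kappa|$ tends to the value of $k^{\kappa,j}$. Lemma 4.3(c) and balance give $1_\Gamma dY=0$.

On $\Gamma$ we have $Z=0$. By (F2) and integration by parts, $1_\Gamma dY=1_\Gamma\beta_\kappa(A)\,dZ$. Since $\beta_\kappa(A)>0$ on $\Gamma$, it follows that $1_\Gamma dZ=0$.

For fixed $a$, these finitely many sets $\Gamma$ partition time. The null types give $1_{\{x_a=0\}}ds_a=0$. For positive types, (6) gives $1_\Gamma dx_a=1_\Gamma(J_i[dA]+Q_i[dA])$. Together with (13), this is (4). ∎

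### 6.3 Proof of Theorem 1.1

**An Odd Rule.** Let $\varepsilon(\theta)$ be the sign of the first non-zero entry of $\theta$, in a fixed ordering of the entries. To an excursion with initial direction $\theta$, assign $\varepsilon=\varepsilon(\theta)$ and

$$\pi(j)=\begin{cases}p+r+1-j,&\text{if }\kappa\text{ is positive and }\varepsilon=-1,\\ p+j,&\text{otherwise.}\end{cases}$$

By (11) and (12), each $k^{\kappa,j}$ is a bounded odd function of $\Theta$. Theorem 5.1, applied to $X^\kappa$, shows that the rule is balanced.

Lemma 6.2 now gives (4). The form $J_i$ is bounded, and $Q_i[dA]=\sum_lQ_i[D^l]\,dt$ is absolutely integrable by Theorem 3.1. So the $s_a$ are Itô processes.

**Removing the Averages.** Let $\kappa$ be positive. By Theorem 5.1, the diffusion and drift coefficients of $X^\kappa$ vanish at $\mathbb P\otimes dt$-almost every point of $\Gamma_\kappa$. Fix such a point, any SVD, and $i\in I$.

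Compute these coefficients by Itô's formula, and evaluate their quadratic forms at $w_i$ using (5). The diffusion coefficients give

$$D^l_{ii}=J_i[D^l]\quad\text{for all }l.$$

The terms of the drift that contain a derivative of $\beta_\kappa$ then vanish. What remains gives

$$G_{ii}+\sum_lq_i[D^l]=J_i[G]+\sum_lQ_i[D^l].$$

Thus (4) coincides with (3). ∎

## 7 General Filtrations

**Proof of Theorem 1.2(a).** For each type and each rational time, adjoin an independent uniform pair $(\pi,\varepsilon)$. Give each excursion of $X^\kappa$ the pair of the first rational it contains, in a fixed enumeration. Enlarge the filtration so that each pair is known during its excursion, and take the usual augmentation.

Conditionally on the original probability space, the pairs attached to different excursions are independent and uniform. The conditional law of their history up to time $t$ depends only on the paths of the $X^\kappa$ up to time $t$. Hence all original martingales remain martingales.

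In (7) for $k=k^{\kappa,j}$, the summands are conditionally independent and bounded by one. They are centred, by (11) for positive types and by the symmetry of $\varepsilon$ for null types.

Let $n_\delta$ be the number of summands. The expression in (7) has conditional variance at most $\delta^2n_\delta$. This tends to zero in probability, because $\delta n_\delta\to L_t$. So the rule is balanced, and Lemma 6.2 applies. ∎

**Proof of Theorem 1.2(b).** Take unit vectors $\theta_1,\theta_2,\theta_3\in\mathbb R^{1\times2}$ with sum zero. Let $R=W+L$ be reflected Brownian motion started at zero. Assign its excursions independently and uniformly to the three rays. This gives Walsh's Brownian motion $A=\Theta R$. In its own filtration it is the Itô process $\int\Theta\,dW$ (Barlow et al., 1989; Ichiba et al., 2018), and $\sigma_1(A)=R$.

Suppose that $s$ is an Itô process in this filtration with $|s|=R$. Then $s=kR$ for a mark $k$ equal to $\pm1$ on excursions, and $ds=k\,dW+dL^k$. The zero set of $R$ is Lebesgue-null, so $L^k=0$ and $s=\int k\,dW$.

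Let $g$ be the last zero of $R$ before time $1$. The following three objects are independent (Revuz and Yor, 1999, Chapter XII):

- the past $\Pi=(g,A_{\cdot\wedge g})$;
- the uniform index $\iota$ of the ray at time $1$;
- the meander $M_u=R_{g+u(1-g)}/\sqrt{1-g}$, $0\le u\le1$.

We have $k_1=k_t$ for every rational $t\in(g,1)$. Hence, for every $\delta>0$, the variable $k_1$ is almost surely a function of $\Pi$, $\iota$ and $M|_{[0,\delta]}$.

The law of the meander is equivalent to that of a three-dimensional Bessel process on $[0,1]$ (Imhof, 1984). Its germ field is therefore trivial. By independence, $k_1=h_\iota(\Pi)$ for Borel functions $h_1,h_2,h_3$ with values $\pm1$.

The process $\bar h_t=\operatorname{sgn}\big((h_1+h_2+h_3)(t,A_{\cdot\wedge t})\big)$ is predictable. By (F3), $\mathbb E[\bar h_gs_1]=0$. On the other hand, averaging over $\iota$ gives

$$\mathbb E[\bar h_gs_1]=\tfrac13\,\mathbb E\big[R_1\,|(h_1+h_2+h_3)(\Pi)|\big]\ge\tfrac13\,\mathbb ER_1>0.$$

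This is a contradiction. ∎

## 8 Special Cases

Throughout this section the filtration is Brownian.

**Corollary 8.1 (Symmetric Matrices).** *The eigenvalues of a real symmetric matrix Itô process $X$ can be labelled so that they are Itô processes.*

*Proof.* The Itô process $X+(1+|X|^2)\mathrm{Id}$ is positive definite. So the processes $s_a$ given by Theorem 1.1 never vanish. Take $|s_a|-1-|X|^2$. ∎

**Corollary 8.2 (Diagonal Model).** *Every matrix Itô process has, at all times, the same singular values as a diagonal Itô process driven by the same Brownian motion. If $f\in C^2(\mathbb R^m)$ is invariant under permutations and sign changes, then*

$$df(\sigma(A))=\sum_a\partial_af(s)\,ds_a+\tfrac12\sum_{a,a'}\partial_a\partial_{a'}f(s)\,d\langle s_a,s_{a'}\rangle,$$

*with $ds_a$ given by (3).*

*Proof.* Use the diagonal matrix with entries $s_a$, and apply Itô's formula to $f(\sigma(A))=f(s)$. ∎

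The diagonal model also covers non-smooth functionals. For example, the operator norm is $\max_a|s_a|$. The term $K^1$ of Theorem 3.1 therefore comes entirely from taking the maximum of finitely many real Itô processes.

## 9 Conclusion

In a Brownian filtration, the singular values of a matrix Itô process follow their second-order perturbation formula through every collision and every change of rank, once they are suitably labelled and signed. Their local times come only from sorting and from taking absolute values. In other filtrations, branching in three directions is a real obstruction, and independent randomization removes it.

The labelling results concern continuous processes. For processes with jumps we have proved only the ordered formula of Theorem 3.1. Whether Theorem 1.1 extends to Lévy filtrations remains open.
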